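# Converse Lyapunov Theorems for Networks of Positive Linear Systems under Stochastic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the probability of stability of a random positive network can be certified by Lyapunov functions that are fixed before the network is drawn. For $N$ independent scalar subsystems with arbitrary distributions, we show that the probability of stability equals the volume of a region in the unit cube. The region is determined by the probabilities with which the individual subsystems satisfy a Lyapunov inequality. From this formula we obtain the exact worst-case loss of a single Lyapunov function. We also show that $(\Theta(\sqrt N/\delta))^{N-1}$ functions are necessary and sufficient to reduce the worst-case loss to $\delta$, and we find the sharp constant as $N\to\infty$. The upper bounds use weighted maximum norms, while the lower bounds hold for Lyapunov functions of every form.

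## I. Introduction

A standard way to prove that an uncertain linear system is stable is to find one Lyapunov function for all values of its parameters. For positive systems whose rows vary separately, this method loses nothing. If each row ranges over its own finite set and every resulting matrix is stable, then one weighted maximum norm is a Lyapunov function for all of them [2], [3]. For general linear systems, converse theorems require functions that depend on the parameters [4].

When the parameters are random, one asks instead for a Lyapunov function that is valid with high probability [5]. Ogura and Preciado [1] take this approach to networks of positive systems with independent couplings or independent subsystems. Their matrix inequalities produce one deterministic diagonal quadratic function that is valid with a prescribed probability. Recent spectral radius estimates for matrices with independent centered entries [6], [7] avoid Lyapunov functions, but they too yield only sufficient conditions for stability.

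These works leave the converse question open. If a network is stable with probability $p$, with what probability can a fixed Lyapunov function be valid, and how many functions are needed to come close to $p$? The results of [2], [3] concern $p=1$. We know of no answer for $p<1$. It is not even clear that the number of functions can be bounded independently of the distribution, because the couplings may be unbounded and the stability margin arbitrarily small.

In this paper, we answer both questions by means of an exact formula for the probability of stability. The formula is proved by replacing one subsystem at a time. This device was used by McDiarmid [8] and Kuulasmaa [9] to compare percolation models, and the relation between triggering and threshold models in [10] is a Boolean analogue of our formula. The formula reduces our questions to covering a monotone set by boxes. Unions of such boxes are studied in multiobjective optimization, where their volume is called the hypervolume indicator [11]. Our sharpest covering uses the random coding argument of rate-distortion theory [12].

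Section II formulates the problems. Section III gives the volume formula and treats a single Lyapunov function. Section IV treats families of functions, and Section V applies the results to a spreading process.

### A. Mathematical Preliminaries

We write $[N]=\{1,\dots,N\}$ and let $\mathbf 1$ be the vector of ones. Inequalities between vectors, the minimum $v\wedge w$, and scalar functions of vectors are taken entrywise. The Euclidean norm is $\|\cdot\|$, Lebesgue measure is $\operatorname{vol}$, and the standard normal distribution function is $\Phi$.

A square matrix is *Metzler* if it has no negative entry off the diagonal, and *Hurwitz* if all its eigenvalues have negative real part. We use the following facts about a Metzler matrix $M$ [13].

- The matrix $e^{tM}$ is nonnegative for $t\ge0$.
- The largest real part of an eigenvalue of $M$ is itself an eigenvalue, with a nonnegative eigenvector.
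- The matrix $M$ is Hurwitz if and only if $Mv<0$ for some $v>0$.

We also use two facts from probability. Harris's inequality [14] states that two events that are decreasing in the same independent real random variables are nonnegatively correlated. The Neyman–Pearson lemma implies that, for a standard normal vector $X$, a Borel set $D$, and a vector $d$,

$$P(X\in D)\ge\Phi(z)\quad\Longrightarrow\quad P(X+d\in D)\ge\Phi(z-\|d\|).\tag{1}$$

Throughout, $U_1,\dots,U_N$ are independent and uniform on $(0,1)$. Since $-\sum_i\log U_i$ has a gamma distribution,

$$H_N(c):=P(U_1\cdots U_N<c)=c\sum_{k=0}^{N-1}\frac{\log^k(1/c)}{k!}.$$

With $H_N(0)=0$, this function is an increasing bijection of $[0,1]$.

## II. Problem Formulation

For $N\ge2$, consider the subsystems

$$\Sigma_i:\ \frac{dx_i}{dt}=A_{ii}x_i+\sum_{j\ne i}A_{ij}x_j,\qquad i\in[N],$$

whose coefficients are drawn once and then remain constant. They form the network $\Sigma:dx/dt=Ax$. We assume that the states $x_i$ are scalar and that $A$ is Metzler. Subsystems of higher order are discussed in Proposition III.3 and Remark III.4. Let $A_i$ denote the $i$th row of $A$. The two independence assumptions of [1] are:

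- **A1)** The entries of $A$ are independent.
- **A2)** The rows of $A$ are independent.

Assumption A1) implies A2). We make no assumption on moments or supports. Define

$$p_\Sigma=P(A\text{ is Hurwitz}).$$

A prescribed decay rate $\lambda$ is handled by replacing $A$ with $A+\lambda I$, which preserves all our assumptions.

We adopt a broad notion of Lyapunov function, so that the lower bounds apply to all the usual classes.

**Definition II.1.** A *Lyapunov function* is a continuous function $V$ on the nonnegative orthant with $V(0)=0$ and $V(x)>0$ for $x\neq0$. It *certifies* a Metzler matrix $M$ if $V(e^{tM}x)<V(x)$ for all $t>0$ and all nonzero $x\ge0$. The *coverage* of a finite family of deterministic Lyapunov functions is the probability that at least one of them certifies $A$.

The Metzler matrices not certified by $V$ form the projection of a $\sigma$-compact set, so the coverage is well defined.

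For $v>0$, the *weighted maximum norm* $V_v(x)=\max_i|x_i|/v_i$ certifies $M$ whenever $Mv<0$. Indeed, $Mv\le-\eta v$ with $\eta>0$ gives $e^{tM}v\le e^{-\eta t}v$, and hence $V_v(e^{tM}x)\le e^{-\eta t}V_v(x)$.

**Problem II.2 (One function).** Given $N$ and $p$, find the coverage that a single Lyapunov function can be guaranteed to achieve when $p_\Sigma=p$.

**Problem II.3 (Optimal families).** Given $N$ and $q<p$, find the number of Lyapunov functions needed to guarantee coverage $q$ when $p_\Sigma\ge p$.

In both problems, the functions may depend on the distribution of $A$ but not on its realization.

## III. Stability Analysis

Subsection III-A states the volume formula and the solution of Problem II.2. The proofs follow in Subsection III-B.

### A. Stability Conditions

For $v>0$, define the *reliability* of the $i$th subsystem by

$$F_i(v)=P(A_iv<0),$$

and let $F=(F_1,\dots,F_N)$. For a set $\mathcal V$ of positive vectors, define the open set

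$$\mathcal R(\mathcal V)=\{u\in(0,1)^N:\ u<F(v)\text{ for some }v\in\mathcal V\}.$$

We write $\mathcal R$ when $\mathcal V$ consists of all positive vectors. Thus $\mathcal R$ is the set of reliability requirements that one deterministic vector can meet simultaneously.

**Theorem III.1 (Volume formula).** *Under A2),*

$$p_\Sigma=\operatorname{vol}\mathcal R.\tag{2}$$

*Moreover, every finite or countable set $\mathcal V$ of positive vectors satisfies*

$$P(Av<0\text{ for some }v\in\mathcal V)\ge\operatorname{vol}\mathcal R(\mathcal V).\tag{3}$$

For a fixed $v$, independence gives $P(Av<0)=\prod_iF_i(v)$, which is the volume of one box in $\mathcal R$. Formula (2) says that the union of these boxes has exactly the right volume, although $F$ does not specify how the events for different $v$ overlap. One consequence is a comparison principle: a redesign that lowers none of the functions $F_i$ cannot lower the probability of stability.

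The next theorem solves Problem II.2.

**Theorem III.2.** *Under A2),*

$$\sup_{v>0}P(Av<0)\ge H_N^{-1}(p_\Sigma).\tag{4}$$

*Conversely, for all $p\in(0,1)$ and $\eta>0$, there is a network satisfying A1), with $p_\Sigma=p$, for which every Lyapunov function has coverage at most $H_N^{-1}(p)+\eta$.*

The worst case is therefore the same under A1) and A2), and no class of functions improves on weighted maximum norms in the worst case. For fixed $N$,

$$1-H_N^{-1}(1-\epsilon)\sim(N!\,\epsilon)^{1/N}\qquad(\epsilon\to0).$$

For fixed $p\in(0,1)$, the central limit theorem gives $H_N^{-1}(p)=e^{-N+O(\sqrt N)}$. The loss is already large for small networks. If $N=10$ and the probability of instability is $10^{-6}$, the best guaranteed coverage is about $0.28$.

Without independence, or without positivity, there is no guarantee at all.

**Proposition III.3.** *For every integer $m\ge1$, each of the following classes contains a random $2\times2$ matrix that is always Hurwitz, but for which every Lyapunov function has coverage at most $1/m$:*

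1. *Metzler matrices with dependent rows;*
2. *matrices with independent entries of unrestricted sign, where the orthant in Definition II.1 is replaced by $\mathbb R^2$.*

**Remark III.4.** The matrix in item 1 can be viewed as one subsystem of order two. Hence (4) cannot extend to arbitrary subsystems of higher order. Inequality (3) does extend, with the same proof, when $A_i$ denotes a block row.

Formula (2) also extends to subsystems with scalar outputs. Suppose that $A_{ij}=b_{ij}c_j^\top$ for $j\ne i$, with nonnegative vectors $b_{ij}$ and deterministic nonnegative vectors $c_j$. If $A_{ii}$ is Hurwitz, put $\hat A_{ii}=-1$ and $\hat A_{ij}=-c_i^\top A_{ii}^{-1}b_{ij}$. Otherwise, let the $i$th row of $\hat A$ be zero. By the regular splitting theorem [13], the network is stable exactly when the $N\times N$ Metzler matrix $\hat A$ is Hurwitz. Independent subsystems give independent rows of $\hat A$, so our results apply to $\hat A$, with $v$ read as a vector of small-gain weights.

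### B. Proof

*Proof of Theorem III.1.* Let $\mathcal V$ be finite or countable, and take $U_1,\dots,U_N$ independent of $A$. Define the random sets

$$\mathcal K_i=\{v\in\mathcal V:A_iv<0\},\qquad \mathcal K_i'=\{v\in\mathcal V:U_i<F_i(v)\}.$$

For $0\le i\le N$, let

$$\alpha_i=P(\mathcal K_1'\cap\dots\cap\mathcal K_i'\cap\mathcal K_{i+1}\cap\dots\cap\mathcal K_N\ne\emptyset).$$

The two sides of (3) are $\alpha_0$ and $\alpha_N$.

Fix $i\in[N]$ and condition on $U_1,\dots,U_{i-1}$ and $A_{i+1},\dots,A_N$. This fixes the set

$$\mathcal W=\bigcap_{j<i}\mathcal K_j'\cap\bigcap_{j>i}\mathcal K_j$$

and leaves the distributions of $A_i$ and $U_i$ unchanged. With $\sup\emptyset=0$, the conditional probabilities satisfy

$$P(\mathcal W\cap\mathcal K_i\ne\emptyset)\ \ge\ \sup_{v\in\mathcal W}F_i(v)\ =\ P(\mathcal W\cap\mathcal K_i'\ne\emptyset).\tag{5}$$

Averaging gives $\alpha_{i-1}\ge\alpha_i$, which proves (3).

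Now let $\mathcal V$ be the set of positive rational vectors. The condition $Av<0$ is open in $v$, so $\alpha_0=p_\Sigma$. By Fatou's lemma, each $F_i$ is lower semicontinuous, so $\mathcal R(\mathcal V)=\mathcal R$. It remains to prove equality in (5).

Since $A$ is Metzler,

$$w\le v,\ \ w_j=v_j\quad\Longrightarrow\quad A_jw\le A_jv\ \text{ and }\ F_j(w)\ge F_j(v).\tag{6}$$

The minimum of two vectors agrees with one of them in the $j$th coordinate. By (6), both $\mathcal K_j$ and $\mathcal K_j'$ are therefore closed under $\wedge$. They are also closed under multiplication by positive rationals. The set $\mathcal W$ inherits both properties.

We may assume that $\mathcal W\neq\emptyset$. List its elements with $i$th coordinate $1$ as $w^1,w^2,\dots$, allowing repetitions, and put $v^k=w^1\wedge\dots\wedge w^k\in\mathcal W$. By (6), the events $\{v^k\in\mathcal K_i\}$ increase with $k$. If $\mathcal W$ meets $\mathcal K_i$, rescaling shows that some $w^k$ lies in $\mathcal K_i$, and then so does $v^k$. Consequently,

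$$P(\mathcal W\cap\mathcal K_i\ne\emptyset)=\lim_{k\to\infty}F_i(v^k)\le\sup_{v\in\mathcal W}F_i(v).$$

Thus $\alpha_0=\dots=\alpha_N$, which is (2). ∎

The lower bounds rest on two lemmas. The first is a standard observation from the theory of switched systems.

**Lemma III.5.** *If $V$ certifies the Metzler matrices $M_1,\dots,M_k$, then no convex combination of them has an eigenvalue with positive real part.*

*Proof.* Let $M=\sum_j a_jM_j$ be a convex combination. The Lie product formula

$$e^{tM}=\lim_{m\to\infty}\bigl(e^{ta_1M_1/m}\cdots e^{ta_kM_k/m}\bigr)^m$$

gives $V(e^{tM}x)\le V(x)$ for $t\geq 0$ and $x\ge0$. If the claim fails, then $Mx=\mu x$ for some $\mu>0$ and nonzero $x\ge0$. It follows that $V(x)\le V(e^{-\mu t}x)\to0$ as $t\to\infty$, a contradiction. ∎

For $z\in\mathbb R^N$, $\theta\in\mathbb R$, and $\kappa>0$, let $M(z)$ be the matrix of the ring

$$\frac{dx_i}{dt}=-x_i+e^{\kappa(z_i-\theta/N)}x_{i+1},\qquad x_{N+1}=x_1.\tag{7}$$

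The second lemma shows that, for large $\kappa$, any Lyapunov function for this ring certifies little more than a box of stable parameters.

**Lemma III.6.** *The matrix $M(z)$ is Hurwitz if and only if $\sum_iz_i<\theta$. For every Lyapunov function $V$, there is $y\in\mathbb R^N$ with*

$$\sum_iy_i\le\theta+\frac{N\log N}{\kappa}$$

*such that $z\le y$ whenever $V$ certifies $M(z)$.*

*Proof.* A ring with diagonal entries $-1$ and couplings $b_i\ge0$ has characteristic polynomial $(s+1)^N-\prod_ib_i$. The largest real part of its eigenvalues is $(\prod_ib_i)^{1/N}-1$. This proves the first claim.

Let $S$ be the set of $z$ such that $V$ certifies $M(z)$. We may assume that $S\ne\emptyset$. For $z^1,\dots,z^N\in S$, the average of the matrices $M(z^k)$ is a ring whose $i$th coupling is at least $N^{-1}e^{\kappa(z^i_i-\theta/N)}$. By Lemma III.5, the product of its couplings is at most one. Hence $\sum_iz_i^i\le\theta+(N\log N)/\kappa$. The points $z^k$ can be chosen separately, so $y_i=\sup_{z\in S}z_i$ is finite and has the required properties. ∎

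*Proof of Theorem III.2.* Let $c=\sup_v\prod_iF_i(v)$, which is the left side of (4). Every $u\in\mathcal R$ satisfies $\prod_iu_i<c$. By (2), $p_\Sigma\le H_N(c)$, and (4) follows.

For the converse, take $A=M(Z)$ with $Z_i=\log U_i$ and $\theta=\log H_N^{-1}(p)$. This network satisfies A1), and $p_\Sigma=p$. By Lemma III.6, the coverage of any Lyapunov function is at most

$$P(Z\le y)\le e^{\sum_iy_i}\le N^{N/\kappa}H_N^{-1}(p).$$

Taking $\kappa$ large completes the proof. ∎

*Proof of Proposition III.3.* Let $k$ be uniform on $[m]$, put $s=16^k$ and $\omega=4^k$, and consider the Hurwitz matrices

$$\begin{bmatrix}-1&s/2\\1/(2s)&-1\end{bmatrix},\qquad\begin{bmatrix}-1&1\\-\omega^2&-1\end{bmatrix}.$$

It suffices to show that no function certifies two distinct realizations of either matrix.

For the first matrix, average the realizations with parameters $s\ne s'$. The product of the off-diagonal entries is $(2+s/s'+s'/s)/16>1$, so Lemma III.5 applies.

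For the second, let $\omega>\omega'$. Run the realization $\omega$ for time $\pi/(2\omega)$, and then the realization $\omega'$ for time $\pi/(2\omega')$. This maps $x=(1,0)^\top$ to $-\mu x$, where

$$\mu=\frac{\omega}{\omega'}e^{-\pi/(2\omega)-\pi/(2\omega')}\ge4e^{-\pi/4}>1.$$

A function certifying both would satisfy $V(x)\le V(\mu^{-2j}x)\to0$ as $j\to\infty$, which is impossible. ∎

## IV. Optimal Families of Lyapunov Functions

We now solve Problem II.3. For $0<q<p\le1$, define two numbers.

- $\overline L_N(p,q)$ is the least $L$ such that every network satisfying A2) with $p_\Sigma\ge p$ has a family of at most $L$ weighted maximum norms with coverage at least $q$.
- $\underline L_N(p,q)$ is defined in the same way, except that only networks satisfying A1) are considered and arbitrary Lyapunov functions are allowed.

Clearly $\underline L_N\le\overline L_N$. The other two combinations of assumption and function class lie between these numbers.

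**Theorem IV.1.** *For all $N\ge2$ and $0<\delta<p\le1$,*

$$\overline L_N(p,p-\delta)\le\left\lceil\frac{\pi\sqrt N}{\delta}\right\rceil^{N-1}.\tag{8}$$

*For all $N\ge2$ and $0<\delta\le1/6$,*

$$\underline L_N\bigl(\tfrac12,\tfrac12-\delta\bigr)\ge\left(\frac{\sqrt N}{9\delta}\right)^{N-1}.\tag{9}$$

*Moreover, for fixed $0<q<p<1$,*

$$\lim_{N\to\infty}\frac{\underline L_N(p,q)^{1/N}}{\sqrt N}=\lim_{N\to\infty}\frac{\overline L_N(p,q)^{1/N}}{\sqrt N}=\frac{\sqrt{2\pi/e}}{\Phi^{-1}(p)-\Phi^{-1}(q)}.\tag{10}$$

In other words, selecting a valid Lyapunov function takes $\log_2(\sqrt N/\delta)+O(1)$ bits per subsystem of information about the realization, with one subsystem serving as a reference. The bound does not depend on the stability margin or on the sizes of the $N^2$ random coefficients. By Proposition III.3, no finite bound holds without independence or without positivity.

The upper bounds use Theorem III.1 in the following form.

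**Lemma IV.2.** *Assume A2). Let $X$ have independent coordinates with a common continuous distribution function $G$, and let*

$$D=\{y\in\mathbb R^N:G(y)<F(v)\text{ for some }v>0\}.$$

*Then $D$ is open, contains every point below one of its points, and satisfies $P(X\in D)=p_\Sigma$. For any $y^1,\dots,y^L\in D$, there are $L$ weighted maximum norms with coverage at least $P(X\le y^\ell\text{ for some }\ell)$.*

*Proof.* The first two properties hold because $G$ is continuous and nondecreasing. The vector $G(X)$ is uniform on the unit cube, so (2) gives $P(X\in D)=p_\Sigma$. Choose $v^\ell$ with $G(y^\ell)<F(v^\ell)$. Then $X\le y^\ell$ implies $G(X)<F(v^\ell)$, and the last claim follows from (3). ∎

For the sharp constant, we also need to know that small independent errors act on a normal vector like a deterministic shift. The proof is the usual second-moment calculation for normal mixtures.

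**Lemma IV.3.** *Fix $b>0$ and put $h=b/\sqrt N$. Let $X$ be standard normal in $\mathbb R^N$, and let $T$ be an independent vector of independent exponential variables with mean one. The total variation distance between $X+hT$ and $X+h\mathbf 1$ tends to zero as $N\to\infty$.*

*Proof.* Assume that $h\le1$, and put $W_i=\min\{h(T_i-1),1\}$. The probability that $W\ne h(T-\mathbf 1)$ is at most $Ne^{-1/h}\to0$. It therefore suffices to compare $X+W$ with $X$. We have

$$|W_i|\le1,\qquad|E[W_i]|=he^{-1-1/h}\le h^2,\qquad E[W_i^2]\le h^2.$$

The density of $X+W$ relative to the law of $X$ is $f(x)=E[e^{x^\top W-\|W\|^2/2}]$. Let $W'$ be an independent copy of $W$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$E[f(X)^2]=E[e^{W^\top W'}]\le(1+2h^4)^N\to1.$$

As $E[f(X)]=1$, we obtain $E|f(X)-1|\to0$. ∎

*Proof of Theorem IV.1.* We prove (8), then the lower bounds, and finally the upper bound in (10).

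*Step 1: Proof of (8).* Let $\psi(s)=\sqrt2\sin(\pi s)$ on $[0,1]$, extended by zero. Apply Lemma IV.2 with coordinates of density $\psi^2$. Put $k=\lceil\pi\sqrt N/\delta\rceil$ and $h=1/k$.

The function $\Psi(x)=\prod_i\psi(x_i)$ is Lipschitz and has unit $L^2$ norm. Since $\int\psi\psi'=0$ and $\int(\psi')^2=\pi^2$, we have $\|\sum_i\partial_i\Psi\|_{L^2}=\pi\sqrt N$. Hence the translate $\Psi_h=\Psi(\cdot-h\mathbf 1)$ satisfies $\|\Psi-\Psi_h\|_{L^2}\le\pi h\sqrt N\le\delta$. By the Cauchy–Schwarz inequality,

$$\frac12\int|\Psi^2-\Psi_h^2|\le\frac12\|\Psi-\Psi_h\|_{L^2}\|\Psi+\Psi_h\|_{L^2}\le\delta.$$

Therefore $P(X+h\mathbf 1\in D)\ge p-\delta$.

On the event $X+h\mathbf 1\in D$, rounding $X$ upward to the grid $\{h,2h,\dots,1\}^N$ gives a point of $D$. Among the grid points in $D$ that share their first $N-1$ coordinates, keep only the highest. At most $k^{N-1}$ points remain, and $X$ lies below one of them with probability at least $p-\delta$. Lemma IV.2 gives (8).

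*Step 2: Lower bounds.* Let $p<1$, $\zeta=\Phi^{-1}(p)$, and $L=\underline L_N(p,q)$. In (7), take $A=M(Z)$ with $Z$ standard normal and $\theta=\zeta\sqrt N$. Then A1) holds and $p_\Sigma=p$. For every $\kappa$, some family of at most $L$ functions therefore has coverage at least $q$.

Fix $b>0$ and $r\ge0$. The event $\sum_iZ_i\le\theta-b\sqrt N$ has probability $\Phi(\zeta-b)$. By Lemma III.6, the remaining realizations certified by one function lie in a simplex

$$\Bigl\{z:\ z\le y,\ \sum_iz_i>\theta-b\sqrt N\Bigr\},$$

whose volume is at most $(b\sqrt N+(N\log N)/\kappa)^N/N!$. Where $\|z\|^2\ge r$, the normal density is at most $(2\pi)^{-N/2}e^{-r/2}$. Summing over the family and letting $\kappa\to\infty$ gives

$$q\le\Phi(\zeta-b)+P(\|Z\|^2<r)+L\,\frac{e^{-r/2}(b\sqrt N)^N}{(2\pi)^{N/2}N!}.\tag{11}$$

To obtain (9), take $p=1/2$, $q=1/2-\delta$, $r=0$, and $b=6\delta\le1$. Since $\Phi$ is concave on $[0,1]$ and $\Phi(1)>5/6$, we have $\Phi(-b)\le1/2-2\delta$. Put $c=\sqrt{2\pi}/(6e)>0.153$. From (11) and $N!\ge\sqrt{2\pi N}(N/e)^N$,

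$$L\ge\sqrt{2\pi}\,cN\,(9c)^{N-1}\left(\frac{\sqrt N}{9\delta}\right)^{N-1}.$$

The factor $\sqrt{2\pi}\,cN(9c)^{N-1}$ exceeds one at $N=2$ and increases with $N$. This proves (9).

For (10), put $a=\Phi^{-1}(p)-\Phi^{-1}(q)$. Take $b>a$ and $r=(1-\eta)N$ with $0<\eta<1$. Then $\Phi(\zeta-b)<q$ and $P(\|Z\|^2<r)\to0$. By (11) and Stirling's formula,

$$\liminf_{N\to\infty}\frac{\underline L_N(p,q)^{1/N}}{\sqrt N}\ge\frac{\sqrt{2\pi/e}}{b}\,e^{-\eta/2}.$$

Letting $b\downarrow a$ and $\eta\downarrow0$ gives the required lower bound.

*Step 3: Upper bound in (10).* Apply Lemma IV.2 with $G=\Phi$. Fix $0<b<a$ and $\eta>0$, and put $h=b/\sqrt N$ and $Y=X+hT$ as in Lemma IV.3. That lemma and (1) give

$$P(Y\in D)\ge\Phi(\zeta-b)-o(1).\tag{12}$$

Here and below, the error terms do not depend on the network.

Given $X=x$, the density of $Y$ relative to the standard normal law is

$$\Lambda(x,y)=\left(\frac{\sqrt{2\pi}}h\right)^N\exp\left(\frac{\|y\|^2}2-\sum_i\frac{y_i-x_i}h\right)$$

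for $y\ge x$, and zero elsewhere. Put $B=(\sqrt{2\pi/e}\,e^\eta/h)^N$. Both $\|Y\|^2/N$ and $\sum_iT_i/N$ tend to one in probability, so $P(\Lambda(X,Y)\le B)\to1$. Define

$$s(x)=P\bigl(Y\in D,\ \Lambda(X,Y)\le B\mid X=x\bigr).$$

By (12), $E[s(X)]\ge\Phi(\zeta-b)-o(1)$. By the definition of $s$, the set $\{y\in D:y\ge x\}$ has standard normal measure at least $s(x)/B$.

Draw $L=\lceil NB\rceil$ independent standard normal points, independently of $X$. The probability that at least one of them lies in $\{y\in D:y\ge x\}$ is at least

$$1-e^{-Ns(x)}\ge(1-e^{-N})s(x).$$

Now average over $x$. Since $\Phi(\zeta-b)>q$, for all large $N$ there is a choice of the $L$ points such that, with probability at least $q$, the vector $X$ lies below one that belongs to $D$. Discarding the points outside $D$ and applying Lemma IV.2 gives $\overline L_N(p,q)\le\lceil NB\rceil$. Hence

$$\limsup_{N\to\infty}\frac{\overline L_N(p,q)^{1/N}}{\sqrt N}\le\frac{\sqrt{2\pi/e}}{b}\,e^\eta.$$

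Letting $b\uparrow a$ and $\eta\downarrow0$ completes the proof. ∎

Under A1), the results carry over to the diagonal quadratic functions used in [1], at the cost of squaring the bounds.

**Corollary IV.4.** *Assume A1), and consider the functions $x^\top Qx$ with $Q$ diagonal and positive definite. The supremum of the coverage of one such function is at least $H_N^{-1}(p_\Sigma)^2$. For $0<\delta<p_\Sigma$, some family of at most $\lceil2\pi\sqrt N/\delta\rceil^{2N-2}$ of them has coverage at least $p_\Sigma-\delta$.*

*Proof.* We use the standard construction of a diagonal Lyapunov function. If $Av<0$ and $A^\top w<0$ with $v,w>0$, then $Q=\operatorname{diag}(w_i/v_i)$ satisfies

$$(A^\top Q+QA)v=A^\top w+QAv<0.$$

The symmetric Metzler matrix $A^\top Q+QA$ is therefore negative definite.

Under A1), both $A$ and $A^\top$ satisfy A2), and they have the same probability of stability. The events $\{Av<0\}$ and $\{A^\top w<0\}$ are decreasing in the entries of $A$. Harris's inequality and (4) give the first claim. For the second, apply Step 1 above to $A$ and to $A^\top$, each with loss $\delta/2$, and use all the resulting pairs $(v,w)$. ∎

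The lower bounds of Theorems III.2 and IV.1 apply to this class as well. We do not determine whether the squaring is necessary.

## V. Numerical Example

As in [1], we consider the linearized susceptible-infected-susceptible model

$$\frac{dx_i}{dt}=-x_i+\sum_{j\neq i}\beta_{ij}x_j.$$

Each directed edge is protected independently with probability $1/2$. Its transmission rate is $\underline\beta$ if it is protected and $\overline\beta$ otherwise.

### A. The Volume Formula

Join node 1 to nodes 2 and 3 in both directions, and let $\underline\beta=0$ and $\overline\beta=1$. The maximal values of $F$ are as follows.

| $v$ | $F(v)$ |
|---|---|
| $(1,1/3,1/3)$ | $(1,1/2,1/2)$ |
| $(1,2,1/3)$ | $(1/2,1,1/2)$ |
| $(1,1/3,2)$ | $(1/2,1/2,1)$ |
| $(1,2,2)$ | $(1/4,1,1)$ |

Each box has volume $1/4$. Splitting the $(u_2,u_3)$ square into quarters gives

$$\operatorname{vol}\mathcal R=\tfrac14\bigl(1+\tfrac12+\tfrac12+\tfrac14\bigr)=\tfrac9{16}.$$

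This agrees with a direct calculation. The network is stable exactly when $\beta_{12}\beta_{21}+\beta_{13}\beta_{31}<1$, which has probability $(3/4)^2$.

### B. The Loss of a Single Function

The extremal rings (7) have widely spread couplings, but an exponential loss also occurs with moderate rates. Take a directed ring with $N=1000$, $\underline\beta=1/4$, and $\overline\beta=11/4$. The ratio of these rates is the one used in [1].

If $k$ edges are unprotected, the ring is stable exactly when $11^k<4^N$. Since $\log4/\log11>0.578$, Hoeffding's inequality gives

$$1-p_\Sigma\le e^{-2N(0.078)^2}<10^{-5}.$$

Let $S$ be the event that a given Lyapunov function certifies the ring, and suppose that $P(S)>0$. Let $r_i$ be the conditional probability, given $S$, that edge $i$ is unprotected. Lemma III.5, applied to $E[A\mid S]$, gives $\sum_i\log(1+10r_i)\le N\log4$.

Put $d_i=\max\{1/2-r_i,0\}$. Concavity and monotonicity of the logarithm give $\log(1+10r_i)\ge(1-2d_i)\log6$. Hence the average of the $d_i$ exceeds $0.113$. The conditional law has relative entropy $\log(1/P(S))$ with respect to the original product law. Superadditivity of relative entropy and Pinsker's inequality [12] now give

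$$\log\frac1{P(S)}\ge2\sum_id_i^2\ge2N(0.113)^2>25.5.$$

Thus the network is stable with probability above $1-10^{-5}$, while every Lyapunov function has coverage below $10^{-11}$.

## VI. Conclusion

For a positive network of independent scalar subsystems, the probability of stability is the volume of the region of attainable subsystem reliabilities. This formula determines the exact worst-case coverage of one Lyapunov function. It also gives the number of functions needed for a prescribed coverage, with a sharp constant for large networks. Weighted maximum norms achieve both limits, and no such guarantees survive if positivity or independence is dropped.
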